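# RANDOMIZED LINEAR-MEMORY ALGORITHMS WITH ARBITRARY POLYNOMIAL RATES FOR MONOTONE VARIATIONAL INEQUALITIES AND COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study how fast a bounded, set-valued, monotone variational inequality on a compact convex subset of $\mathbb R^d$ can be solved by a method that keeps only $O(d)$ numbers between oracle calls. Dual averaging reaches relative accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ calls. For every integer $p\ge1$, we give a randomized algorithm that reaches it with probability $0.9$, stores $O(pd\log(d/\varepsilon))$ bits, and makes $(d\log(d/\varepsilon))^{O(p)}\varepsilon^{-1/p}$ calls. Computation between calls is unrestricted. The bound improves on $\varepsilon^{-2}$ once $\varepsilon$ is below a large fixed power of $1/d$. It covers nonsmooth convex minimization, and thus separates that problem from convex feasibility, where the exponent 2 is known to be essentially optimal in linear memory. We also derive a distributed version for convex problems with coupled constraints and a known bound on an optimal multiplier.

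*Keywords:* variational inequality, nonsmooth optimization, memory complexity, oracle complexity, coupled constraints

*Classification:* 90C33, 90C60, 68W15

## 1. INTRODUCTION

Subgradient methods suit multi-agent optimization because each agent has to remember only a few vectors. Tu and Liang [16] recast nonsmooth convex optimization with coupled constraints as a set-valued monotone variational inequality. They solve it by Nesterov's dual averaging [15] at the rate $O(1/\sqrt k)$, and they point out that this rate is optimal. Other distributed methods save communication but keep the $O(\varepsilon^{-2})$ subgradient count [8, 18].

The optimality of $O(1/\sqrt k)$ is a high-dimensional statement: it holds while $k$ is at most of the order of the dimension $d$. Beyond that range, cutting-plane methods converge linearly, also for monotone variational inequalities [14]. However, they store about $d^2$ numbers. It is therefore natural to ask whether the slow rate is the unavoidable price of small memory.

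Woodworth and Srebro [17] raised the question of memory–query tradeoffs for convex minimization. A series of lower bounds shows that small memory rules out the optimal number of queries [4, 6, 11, 12]. To our knowledge, these bounds are polynomial in $d$ and do not determine the dependence on $\varepsilon$. On the algorithmic side, recursive cutting planes [5] work in linear memory with $(C\log(1/\varepsilon))^d$ calls, which is exponential in $d$.

More is known about the *feasibility problem*, where a separation oracle describes a convex set containing a ball of radius $\varepsilon$. Blanchard [3] proved that, for $\varepsilon\ge e^{-d^{o(1)}}$ and $0\le\nu\le1/4$, a randomized algorithm needs either $d^{1+\nu}$ bits or $d^{-2\nu}\varepsilon^{-2(1-4\nu)+o(1)}$ calls. Yu and Blanchard [19] treat higher accuracies. For feasibility, then, the subgradient method is essentially the best linear-memory method in this range.

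We show that the answer is different for monotone operators. Our contributions are the following.

- For bounded monotone variational inequalities on compact convex sets and every fixed $p$, we give a randomized algorithm with $O(d\log(d/\varepsilon))$ bits and $\mathrm{poly}(d,\log(1/\varepsilon))\,\varepsilon^{-1/p}$ oracle calls. With $O(d\log^{3/2}(d/\varepsilon))$ bits, the number of calls is $\varepsilon^{-o(1)}$ whenever $\log(1/\varepsilon)/\log d\to\infty$. To our knowledge, both results are new even for convex minimization.
- We show that a dense preconditioner for a monotone operator can be stored in $O(d)$ numbers. Its rows are values of the operator near one random resolvent point, and they are recomputed from the oracle when needed.
- For convex Lipschitz problems with coupled constraints, given a spanning tree and a bound on an optimal multiplier, we obtain the same dependence on $\varepsilon$. Each agent's memory is linear in its own dimension plus the number of constraints.

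These are results on oracle and memory complexity. The constants are very large, and we make no claim of practical efficiency.

Section 2 collects the tools, and Section 3 specifies the model. Section 4 constructs and analyzes the algorithm. Section 5 treats coupled constraints, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notations

Let $B(\rho)$ be the Euclidean ball of radius $\rho$ about the origin, let $Q=[-1,1]^d$, and let $\Pi_C$ be the projection onto a closed convex set $C$. For a matrix $G$, $\|G\|$ is the operator norm and $\operatorname{sym}G=(G+G^\top)/2$. Logarithms are binary. We assume $d\ge2$, adding a dummy coordinate if necessary. We write $a\lesssim a'$ if $a\le d^Ca'$ for an absolute constant $C$. Throughout, $0<\varepsilon\le1/2$ and
$$L=\lceil\log(d/\varepsilon)\rceil,\qquad n=dL .$$
A *word* consists of $O(L)$ bits.

### 2.2. Variational inequalities with set-valued mappings

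A mapping $F:\Omega\to2^{\mathbb R^d}$ is *monotone* if $\langle y-y',x-x'\rangle\ge0$ whenever $y\in F(x)$ and $y'\in F(x')$. As in [15, 16], we measure accuracy by the merit function
$$\mathcal V(x)=\sup\{\langle y',x-x'\rangle : x'\in\Omega,\ y'\in F(x')\}.$$
Its zeros in $\Omega$ are the weak solutions.

**Lemma 2.1.** Let $f$ be convex, let $\Omega$ be compact and convex, and let $F=\partial f$. Suppose that $\langle y,x-x'\rangle\le W$ for all $y\in F(\Omega)$ and $x,x'\in\Omega$. Then $f(x)-\min_\Omega f\le2\sqrt{W\mathcal V(x)}$ for $x\in\Omega$.

*Proof.* Let $x^*$ be a minimizer and let $y_s\in F(x+s(x^*-x))$. Then $f(x)-f(x^*)=\int_0^1\langle y_s,x-x^*\rangle\,ds$. The integrand is at most $\min\{W,\mathcal V(x)/s\}\le\sqrt{W\mathcal V(x)/s}$. □

### 2.3. Subgradient method

Let $C$ be a compact convex set of diameter $D$. For arbitrary vectors with $\|y_k\|\le Y$, the iteration $x_{k+1}=\Pi_C(x_k-Dy_k/(Y\sqrt T))$ satisfies the standard bound
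$$\frac1T\sum_{k=1}^T\langle y_k,x_k-x\rangle\le\frac{YD}{\sqrt T}\qquad\text{for all }x\in C. \tag{1}$$

### 2.4. Linear systems in linear memory

Modular arithmetic allows linear systems to be solved in linear space regardless of conditioning; see [10] for efficient algorithms. The following crude version is enough for us.

**Lemma 2.2.** Let $A$ be an invertible $d\times d$ integer matrix and $v$ an integer vector, both with $O(L)$-bit entries. Any coordinate of $A^{-1}v$ can be computed exactly with $O(dL)$ bits of memory and $n^{O(1)}$ readings of entries.

*Proof.* By Cramer's rule, it suffices to compute determinants, which have $O(dL)$ bits. Modulo a prime larger than $d$, the traces of $A,\dots,A^d$ can be computed by matrix–vector products while storing $O(d)$ residues. Newton's identities then give the determinant modulo that prime. Process the first $O(dL)$ primes above $d$, each of $O(\log n)$ bits, and accumulate the result by the Chinese remainder theorem. □

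## 3. PROBLEM FORMULATION

We seek $x\in\Omega$ with $\mathcal V(x)\le\varepsilon W$ under the following assumption.

**Assumption 3.1.**

1) $\Omega\subset\mathbb R^d$ is a known compact convex set.
2) $F$ is monotone on $\Omega$ with nonempty values. A known number $W>0$ satisfies $\langle y,x-x'\rangle\le W$ for all $y\in F(\Omega)$ and $x,x'\in\Omega$.
3) Queried at $x\in\Omega$, the oracle returns an arbitrary element of $F(x)$. Its choice may depend on all earlier queries.

The answer may also carry an error $e$ with $|\langle e,x-x'\rangle|\le(\varepsilon/d)^{C}W$ for all $x,x'\in\Omega$, where $C$ is a sufficiently large absolute constant. We use this tolerance in Section 5.

As in [3, 11, 17], an algorithm has *memory $s$* if it carries at most $s$ bits from one call to the next. Its queries, state updates and output may be arbitrary functions of the state, the latest answer and fresh random bits. Random bits that are used again must be stored.

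## 4. MAIN RESULTS

The algorithm builds a chain of rescaled copies of the operator. Each link gains a large factor in accuracy, but multiplies the cost of one evaluation only by $n^{O(1)}$. Finding a link is more expensive, but the costs of finding different links add rather than multiply.

### 4.1. Transformation to a normalized problem

**Parameters.** Put $p_0=\lceil\sqrt{L/\log n}\,\rceil$. We may assume $p\le p_0$, because $2^{L/p_0}\le n^{p_0}$. Let
$$\mu=\min\{n^{-C_1},\,2^{-L/(C_2p)}\},\qquad\omega=2^{-C_3L}.$$
Here $C_1,C_2,C_3$ are large absolute integers, and $C_3$ is chosen last. Exponents written as $\mu^{-O(1)}$ never depend on them.

The chain will have $I=O(p)$ links, with $I\log(1/\mu)=O(L)$. Link $i$ accepts inputs in $B(\rho_i)$, where $\rho_i=(4d)^{I-i+1}$. Vectors are stored on the grid $\omega\mathbb Z^d$.

The symbol $\delta$ denotes a bound on the errors caused by rounding. Initially $\delta=2^{O(L)}\omega$, and each link multiplies it by at most $(\rho_0/\mu)^{O(1)}$. Since $p^2\log n=O(L)$, the total growth is $2^{O(L)}$. By the choice of $C_3$, we may therefore assume throughout that $\delta$ is below any prescribed absolute power of $\mu$.

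**Procedures.** A *procedure* $\varphi$ is a deterministic routine that rounds its input $x$ to the grid, calls the oracle, and returns a vector $\varphi(x)$ and a point $\pi(x)$. Its output may vary from call to call because the oracle's answers may vary. Every statement about $\varphi(x)$ is meant for all possible outputs.

Let $z_0$ be the point constructed in Theorem 4.1 below. A procedure is *$(r,\Gamma)$-admissible with target $z\in Q$* if, on its domain,
$$\|\varphi(x)\|\le r+\|x\|, \tag{2}$$
$$\langle\varphi(x)-\varphi(x'),x-x'\rangle\ge-\delta, \tag{3}$$
$$\langle\varphi(x),x-z\rangle\ge\Gamma\|\pi(x)-z_0\|^2-\delta. \tag{4}$$
The algorithm knows neither $z$ nor $z_0$. For $r\le1$, taking $x=0$ gives
$$\|\pi(0)-z_0\|^2\le2\sqrt d/\Gamma. \tag{5}$$
Our aim is thus to make $\Gamma$ large.

By passing to the affine hull of $\Omega$, applying John's theorem and scaling $F$, we may assume $B(1)\subset\Omega\subset B(d)$ and $W=1$. Then $\|y\|\le1$ and $|\langle y,x\rangle|\le1$ for $y\in F(\Omega)$ and $x\in\Omega$. Let $\gamma$ be the gauge of $\Omega$, and define
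$$\eta=\varepsilon/8,\qquad\chi(x)=\min\{1,\ \max\{0,1-\gamma(x)\}/\eta\}.$$

**Theorem 4.1.** Under Assumption 3.1, there are a point $z_0$ and a $(1,2^{-O(L)})$-admissible procedure that makes at most one oracle call. Moreover, $\|x-z_0\|\le\varepsilon^2/(32d)$ implies $\mathcal V(\chi(x)x)\le\varepsilon$.

*Proof.* Choose $s(x)\in\partial\gamma(x)$, so that $\|s(x)\|\le1$. Put $\kappa=\varepsilon/d^2$ and $H=1/(2\kappa\eta)$. Define on $\mathbb R^d$
$$F_0(x)=\chi(x)F(x)+H(1-\chi(x))s(x)+\kappa x,$$
where the first term is omitted if $\chi(x)=0$.

Take $x,x'$ with $a=\chi(x)-\chi(x')\ge0$. In $\langle F_0(x)-F_0(x'),x-x'\rangle$, the first term contributes at least $-a\|x-x'\|$. The second contributes at least $Ha(\gamma(x')-\gamma(x))\ge H\eta a^2$. Together they contribute at least $-\frac\kappa2\|x-x'\|^2$, so $F_0$ is $\frac\kappa2$-strongly monotone.

Minty's theorem [13], applied to a maximal monotone extension of $F_0-\frac\kappa2\mathrm{Id}$, gives a point $z_0$ with
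$$\langle F_0(x),x-z_0\rangle\ge\tfrac\kappa2\|x-z_0\|^2\quad\text{for all }x. \tag{6}$$
Taking $x=0$ shows $\|z_0\|\le2/\kappa$. Hence $x\mapsto F_0(2x/\kappa)/(2H)$, with $\pi(x)=2x/\kappa$, is $(1,\kappa^2/(8H))$-admissible with target $\kappa z_0/2$.

For the second claim, fix $w\in\Omega$ and $y_w\in F(w)$, and put $w'=(1-2\eta)w$. The three terms of $\langle F_0(x),x-w'\rangle$ are at least
$$\chi(x)\langle y_w,x-w\rangle-2\eta,\qquad H\eta(1-\chi(x)),\qquad-\kappa d^2/4,$$
respectively. For the second bound, note that $\chi(x)<1$ implies $\gamma(x)-\gamma(w')\ge\eta$. Since $H\eta\ge1\ge-\langle y_w,w\rangle$, we obtain
$$\langle F_0(x),x-w'\rangle\ge\langle y_w,\chi(x)x-w\rangle-\varepsilon/2.$$
By (6), the left side is nonpositive at $x=z_0+\iota(w'-z_0)$ for $0<\iota<1$. Letting $\iota\to0$ gives $\mathcal V(\chi(z_0)z_0)\le\varepsilon/2$. Finally, $\mathcal V$ is 1-Lipschitz, and $x\mapsto\chi(x)x\in\Omega$ is $(1+d/\eta)$-Lipschitz. □

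The next lemma turns a bound near the origin into the global bound (2). It adapts the homogenization of monotone maps used by Andersen and Ye [1].

**Lemma 4.2.** Let $\mu\le r\le1$. Let $g$ satisfy (3) and (4), have outputs of norm at most $(\rho_0/\mu)^{O(1)}$, and satisfy $\|g(x)\|\le r/4$ on $B(r)$.

1) There is an $(r,\Gamma/2)$-admissible procedure $g^\flat$ with the same target. It uses $O(L)$ calls to $g$ and $O(d)$ further words.
2) If $\|k\|\le\mu^{-O(1)}$ and $\langle g(x),x-k\rangle\ge-r^2/4$ on a ball $B(\varrho)$, then $\langle g^\flat(x),x-k\rangle\ge-r^2$ on that ball.

*Proof.* On input $x$, evaluate $y=g(x)$. If $\langle y,x\rangle\le r^2/4$, put $u=x$ and $\tau=1$, and keep the returned point $\pi$.

Otherwise, bisect the segment $[0,x]$. This gives points $u_\pm$ at distance at most $\omega$, with outputs $y_\pm$, such that
$$\langle y_-,u_-\rangle\le r^2/4<\langle y_+,u_+\rangle.$$
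Choose convex weights that average these two inner products to $r^2/4$, and let $y$ be the same combination of $y_\pm$. Put $u=u_+$, define $\tau\ge1$ by $x=\tau u$, and keep the point $\pi$ belonging to the larger weight.

In both cases, return $g^\flat(x)=\tau y$. Up to rounding errors, the pairs $(u,y)$ have the following properties:

- They satisfy (3) with one another and with the outputs of $g$.
- They satisfy (4) with $\Gamma/2$.
- They satisfy $\langle y,u\rangle\le r^2/4$, with equality if $\tau>1$.

Also $\|u_+\|>r$, so $\tau r\le\max\{r,\|x\|\}$. Errors below are multiplied by at most $(\rho_0/\mu)^{O(1)}$.

Compare $(u,y)$ with an output of $g$ at $ry/\|y\|$. This gives $r\|y\|\le r^2/4+(r/4)(r+\|u\|)+\delta$. Hence $\|\tau y\|\le r/2+3\|x\|/4$ up to rounding, which proves (2).

Inequality (3) follows from the identity
$$\langle\tau y-\tau'y',\tau u-\tau'u'\rangle=\tau\tau'\langle y-y',u-u'\rangle+(\tau-\tau')\big(\tau\langle y,u\rangle-\tau'\langle y',u'\rangle\big).$$
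Its last term is nonnegative up to rounding, by the third property.

Finally,
$$\langle\tau y,x-k\rangle=\tau\langle y,u-k\rangle+\tau(\tau-1)\langle y,u\rangle.$$
With $k=z$ this gives (4). Under the hypothesis of 2), it is at least $\tau(\tau-2)r^2/4\ge-r^2/4$ up to rounding. □

### 4.2. A preconditioner stored in $O(d)$ words

We first show that the oracle has almost no freedom at a random point. A similar averaging argument for convex functions appears in [9].

**Lemma 4.3.** Let $\varphi$ satisfy (2) and (3) with $r\le1$. Let $\|x\|\le1$, let $\mu^2\le\sigma\le1/d$, and let $U$ be uniform on $Q$. The set of possible outputs at $x+\sigma U$ has expected diameter at most $\mu^{-O(1)}\sqrt\delta$.

*Proof.* Let $l(x)$ and $h(x)$ be the smallest and largest possible $j$th coordinates of the output. By (3), $h(x)\le l(x+se_j)+\delta/s$ for small $s>0$. Therefore
$$h(x)-l(x)\le l(x+se_j)-l(x)+\delta/s.$$
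Since $l$ is bounded, the average of the right side over the cube is $O(s/\sigma)+\delta/s$. Take $s=\sqrt\delta$ and sum over $j$. □

For $\mu\le r\le\mu^{1/5}$, define
$$b=r^{-1/21},\qquad t=b^4r,\qquad\sigma=b^{-4}r,\qquad\alpha=b^{-8}.$$
These choices give
$$\alpha t^2=\sigma t=r^2,\qquad bt^2/\sigma=\alpha. \tag{7}$$
Since $b\ge\mu^{-1/105}$, the choice of $C_1$ makes $b$ larger than any prescribed absolute power of $n$.

**Theorem 4.4.** Let $\mu\le r\le\mu^{1/5}$. Let $\varphi$ satisfy (2) and (3), and suppose that $\langle\varphi(x),x\rangle\ge-r^2$ on $B(\sqrt r)$. Using $n^{O(1)}\mu^{-O(1)}$ calls to $\varphi$ and $O(d)$ words, one can produce an $O(d)$-word description of an invertible matrix $M$. With probability at least $1-2b^{-1/2}$, the following hold for $S=M^{-1}$.

1) Each row of $M$ lies on the grid and can be recomputed exactly with at most two calls to $\varphi$, whatever admissible answers the oracle gives.
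2) Each row is either a standard basis vector or a *sampled row*. A sampled row is within $\sqrt d\,\mu^{31}$ of $(\varphi(X)-\varphi(-X))/(bt^2)$ for some $X\in B(2\sqrt d\,t)$. Moreover, $\|M\|\le1/r$ and $\|S\|\le2d$.
3) $\|S^\top\varphi(Sx)\|\le3r/b$ for all $x\in B(2br)$.

*Proof.* **Step 1: smoothing.** For the analysis, fix one possible output $\varphi^\circ(x)$ for each rounded input. Let $U,U'$ be independent and uniform on $Q$, and put
$$\psi(x)=\varphi^\circ(x)-\varphi^\circ(-x),\qquad\bar\psi(x)=\mathbb E\,\psi(x+\sigma U+\sigma U').$$
Both maps are odd and satisfy (3) with $2\delta$. On $B(3\sqrt d\,t)$ we have $\|\psi\|\lesssim t$.

Write $v^{j\pm}$ for the point obtained by moving the $j$th coordinate of a point $v$ of a cube to the upper or lower face. The Jacobian $J$ of $\bar\psi$ has columns
$$J(x)e_j=\frac1{2\sigma}\,\mathbb E\big[\psi(x+\sigma U+\sigma U'^{\,j+})-\psi(x+\sigma U+\sigma U'^{\,j-})\big]. \tag{8}$$
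Because of the average over $U$, both $\bar\psi$ and $J$ are $\mu^{-O(1)}$-Lipschitz near $B(2\sqrt d\,t)$. Apply approximate monotonicity to points at distance $\delta^{1/3}$. This gives
$$\operatorname{sym}J\succeq-\mu^{-O(1)}\delta^{1/3}\mathrm{Id}\succeq-\alpha\,\mathrm{Id}$$
on that ball.

**Step 2: a random resolvent point.** The map $\bar\psi+2\alpha\,\mathrm{Id}$ is $\alpha$-strongly monotone on $B(2\sqrt d\,t)$ and vanishes at zero. So for $\xi\in tQ$, the equation
$$\bar\psi(x)+2\alpha x=\alpha\xi \tag{9}$$
has a unique solution $R(\xi)$ in this ball. The map $R$ is odd and continuously differentiable. It satisfies $\|R(\xi)\|\le\|\xi\|$ and $\|\bar\psi(R(\xi))\|\lesssim\alpha t$.

The Jacobian of $R$ is $G(\xi)=(2\,\mathrm{Id}+J(R(\xi))/\alpha)^{-1}$. Since $\operatorname{sym}G^{-1}\succeq\mathrm{Id}$,
$$\|Gy\|^2\le y^\top Gy\quad\text{for all }y. \tag{10}$$

Draw $\xi$ uniformly from $tQ$, and let $\bar G=\mathbb E\,G(\xi)$. The matrices $\operatorname{sym}G$ are positive definite, and $\operatorname{tr}((\operatorname{sym}\bar G)^{-1}\operatorname{sym}G)$ has mean $d$. By Markov's inequality, with probability at least $1-b^{-1/2}$,
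$$y^\top G(\xi)y\le d\sqrt b\;y^\top\bar Gy\quad\text{simultaneously for all }y. \tag{11}$$

**Step 3: a short list of reproducible vectors.** In this step, the failure probabilities will total at most $\mu\le b^{-1/2}$.

Fix a prime $q\in[\omega^{-2},2\omega^{-2}]$. The machine represents a uniform real variable by its cell among $q$ equal cells. This changes a rounded sample point with probability $O(d\omega)$, which is negligible over all the samples used.

First compute a point $\hat x$ within $\mu^{C}$ of $R(\xi)$, for a large absolute constant $C$. To do so, apply the projected fixed-step iteration on $B(2\sqrt d\,t)$ to (9). By strong monotonicity and the Lipschitz bound, a suitable step makes it a contraction with factor $1-\mu^{O(1)}$. At each iterate, estimate $\bar\psi$ by a running average of $\mu^{-O(1)}$ fresh samples. Chebyshev's inequality controls the sampling error. Lemma 4.3 and Markov's inequality control the difference between the actual outputs and $\varphi^\circ$. A union bound covers all iterates, and $O(d)$ words suffice.

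Next draw and store independent uniform seeds $a,a'\in\mathbb Z_q^{2d}$. As in two-point sampling [7], the vectors $a+ia'$ encode pairwise independent uniform pairs $(U_i,U_i')$, for $1\le i\le\ell<q$. Put
$$X_{ij\pm}=\hat x+\sigma U_i+\sigma U_i'^{\,j\pm}\in B(2\sqrt d\,t).$$
Use (8), Chebyshev's inequality and the Lipschitz continuity of $J$. For a suitable $\ell=\mu^{-O(1)}$, they give
$$\Big\|J(R(\xi))e_j-\frac1{2\sigma\ell}\sum_{i=1}^{\ell}\big(\psi(X_{ij+})-\psi(X_{ij-})\big)\Big\|\le\alpha\quad\text{for all }j. \tag{12}$$

Finally, fix a power of two $\zeta\in[\mu^{32},\mu^{31}]$, and store a random shift that is uniform on $\omega\mathbb Z\cap[0,\zeta)$. For each point $X=X_{ij\pm}$, round the coordinates of
$$\big(\varphi(X)-\varphi(-X)\big)/(bt^2)$$
to the shifted grid of mesh $\zeta$. Call the result $k_X$. An interval of length $h$ contains a rounding boundary with probability $O((h+\omega)/\zeta)$. By Lemma 4.3 and a union bound, all $2d\ell$ vectors $k_X$ are independent of the oracle's choices, except with probability $\mu^{-O(1)}\sqrt\delta$. Given $\hat x$, the seeds and the shift, each $k_X$ is identified by one word.

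**Step 4: choice of the rows.** We compute a barycentric spanner [2] of the list formed by $e_1,\dots,e_d$ and the vectors $k_X$. Start with $M=\mathrm{Id}$. Whenever a listed vector $k$ has $|(M^{-\top}k)_j|>2$, replace row $j$ by $k$.

Each replacement more than doubles $|\det M|$. Since $\|k_X\|\lesssim1/(bt)$, we always have $\|M\|\le1/r$. Hence there are at most $d\log(1/r)$ replacements. Only the $d$ row indices are stored, and the tests are carried out by Lemma 2.2.

At termination, $\|S^\top k\|_\infty\le2$ for every listed vector. Applied to the $e_j$, this gives $\|S\|\le2d$, which completes 1) and 2). Applied to the $k_X$, it gives $\|S^\top\psi(X)\|\lesssim bt^2$. Then (12) and (7) yield $\|S^\top J(R(\xi))\|\lesssim\alpha$.

Now write $S^\top y=(2S^\top+S^\top J/\alpha)\,Gy$. By (10) and (11),
$$\|S^\top y\|^2\lesssim\sqrt b\;y^\top\bar Gy\quad\text{for all }y. \tag{13}$$

**Step 5: the odd part.** Let $w\in S\,B(2br)$. Take any outputs $y_1$ at $w$ and $y_2$ at $-w$, and put
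$$y=y_1-y_2,\qquad\beta=r^2+\max\{0,\langle y,w\rangle\}.$$
Then $\|w\|\le4dbr\le t$, and (2) gives $\|y\|\lesssim br$.

Let $x=R(\xi')$ for an arbitrary $\xi'\in tQ$. Apply approximate monotonicity to $w$ and $x+\sigma(U+U')$, and take expectations. Using (7), we get
$$\langle y,x\rangle\le\langle y,w\rangle+\langle\bar\psi(x),x-w\rangle+\sigma\,\mathbb E\langle\psi(x+\sigma U+\sigma U'),U+U'\rangle+2\delta\lesssim\beta.$$
Since $R$ is odd, $|\langle y,R(\xi')\rangle|\lesssim\beta$ throughout $tQ$.

Integration along the $j$th coordinate gives $\bar Ge_j=\mathbb E[R(\xi^{j+})-R(\xi^{j-})]/(2t)$. Therefore
$$y^\top\bar Gy\lesssim\|y\|\beta/t\lesssim\beta b^{-3}.$$
By (13), $\|S^\top y\|^2\lesssim\beta b^{-5/2}$. As $b$ is large, this implies $\|S^\top y\|\le\sqrt\beta/(2b)$.

It follows that $\langle y,w\rangle\le r\sqrt\beta$. Hence $\beta\le r^2+r\sqrt\beta$, and so $\sqrt\beta\le2r$. We have shown that
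$$\|S^\top(y_1-y_2)\|\le r/b,\qquad\langle y_1-y_2,w\rangle\le2r^2. \tag{14}$$

**Step 6: the even part.** By hypothesis, $\langle y_2,-w\rangle\ge-r^2$. With (14), this gives $\langle\varphi(w),w\rangle\le3r^2$ throughout $S\,B(2br)$.

Let $\tilde w$ be another point of this set, with output $\tilde y$. Adding (3) for the pairs $(w,\tilde w)$ and $(-w,\tilde w)$ gives
$$\langle y_1+y_2,\tilde w\rangle\le\langle y_1-y_2,w\rangle+2\langle\tilde y,\tilde w\rangle+2\delta\le10r^2.$$
Maximizing over $\tilde w$ yields $\|S^\top(y_1+y_2)\|\le5r/b$. Together with (14), this proves 3). □

**Remark 4.5.** Inequality (11) is what saves memory. The averaged Jacobian $\bar G$ describes the operator on a whole region. Monotonicity makes the symmetric parts of the individual Jacobians positive definite. Consequently, a single random resolvent point detects at once all the directions in which $\bar G$ is small.

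### 4.3. Choice of the center

After the change of variables $x\mapsto Mx$, the target must still lie in $Q$. Monotonicity bounds its inner product with an operator value on one side only. We therefore test both sides and move the center if a test fails.

For a $(1,\Gamma)$-admissible procedure $f$ with target $z$, define the convex sets
$$K=\{k\in2Q:\ \langle f(x),x-k\rangle\ge-\mu\text{ for all }x\in3Q\},\qquad D(c)=(K-c)\cap(c-K).$$

**Lemma 4.6.**

1) Given $v$ with $\|v\|\le\mu^{-32}$, one can compute a point $E(v)$ with $\mu^{-O(1)}$ calls to $f$ and $O(d)$ words, such that
$$E(v)+B\big(\mu/(8\sqrt d)\big)\subset K,\qquad\langle v,E(v)\rangle\ge\langle v,z\rangle-1/2.$$
2) Let $c,k\in K$. Suppose that $|\langle v,w\rangle|\le1/(32d)$ on $D(c)$ and $|\langle v,k-c\rangle|\ge1/2$. Then $c'=c+(k-c)/(2d)$ satisfies $\operatorname{vol}D(c')\ge\frac94\operatorname{vol}D(c)$.

*Proof.* 1) Run the subgradient method on $3Q$ with
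$$y_k=f(x_k)+\mu^2(x_k-\Pi_Qx_k)-\mu^{35}v.$$
Choose $T=\mu^{-O(1)}$ so that the bound in (1), including rounding errors, is at most $\mu^{36}$. Let $E(v)$ be the average iterate.

Take $x=z$ in (1). By (4) and convexity of the squared distance,
$$\mu^2\operatorname{dist}(E(v),Q)^2-\mu^{35}\langle v,E(v)-z\rangle\le2\mu^{36}.$$
This proves the inequality for $v$. Since $\mu^{35}\|v\|\le\mu^3$, it also shows $E(v)\in\frac32Q$.

For arbitrary $x\in3Q$, (1) and (3) give $\langle f(x),E(v)-x\rangle\le O(d\mu^2)\le\mu/2$. As $\|f\|\le4\sqrt d$ on $3Q$, the inclusion follows.

2) Put $e=(k-c)/(2d)$. Convexity of $K$ gives
$$D(c')\supset(1-1/d)D(c)+[-e,e].$$
Every chord of $(1-1/d)D(c)$ parallel to $e$ has length at most $\|e\|/4$. Adding $[-e,e]$ therefore multiplies the volume by at least 9. Finally, $(1-1/d)^d\ge1/4$. □

### 4.4. Algorithm design and convergence results

Let $r_0=\mu$, $b_j=r_j^{-1/21}$ and $r_{j+1}=b_jr_j$. Since $1/5<(20/21)^{30}<1/4$, we have $\mu^{1/4}\le r_{30}\le\mu^{1/5}$.

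---

**Algorithm 1** Rescaling with recomputed preconditioners

**Input:** $\Omega$, $W$, $\varepsilon$, $p$ and the oracle.

**Initialization:** Let $f$ be the procedure of Theorem 4.1, with parameter $\Gamma_0$. Put $\Gamma_*=2\sqrt d\,(32d/\varepsilon^2)^2$.

**Repeat** the following stage $\lceil3\log(\Gamma_*/\Gamma_0)/\log(1/\mu)\rceil$ times.

1. Set $c=E(0)$.
2. Set $\varphi_0=g_0^\flat$ with radius $r_0$, where $g_0(x)=\frac{\mu}{20\sqrt d}f(c+3x)$.
3. For $j=0,\dots,29$:
   - (a) Apply Theorem 4.4 to $\varphi_j$ with radius $r_j$, obtaining $M_j$ and $S_j=M_j^{-1}$.
   - (b) For each sampled row $k$ of $M_j$ and each sign, form $v=\pm\frac13M_0^\top\cdots M_{j-1}^\top k$ and compute $E(v)$. If $\langle v,E(v)-c\rangle\ge1/2$, replace $c$ by $c+(E(v)-c)/(2d)$, discard the procedures of this stage, and return to step 2.
   - (c) Set $\varphi_{j+1}=g_{j+1}^\flat$ with radius $r_{j+1}$, where $g_{j+1}(x)=\frac{b_j^2}{16}S_j^\top\varphi_j(S_jx)$.
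4. Use $\varphi_{30}$ as the next $f$.

**Output:** $\chi(\pi)\pi$, where $\pi$ is the point returned by $f$ at input $0$.

---

No matrix is stored explicitly. Products with $S_j$ and $S_j^\top$ are computed by Lemma 2.2 from recomputed rows. The run stops with an arbitrary point of $\Omega$ if an operation fails or a bound below would be exceeded.

**Theorem 4.7.** Under Assumption 3.1, the following statements hold for every $0<\varepsilon\le1/2$ and every integer $p\ge1$. All implied constants are absolute.

1) With probability at least $0.9$, Algorithm 1 returns $x\in\Omega$ with $\mathcal V(x)\le\varepsilon W$. It uses
$$O\big(pd\log(d/\varepsilon)\big)\ \text{bits}\qquad\text{and}\qquad\big(d\log(d/\varepsilon)\big)^{O(p)}\,\varepsilon^{-1/p}\ \text{oracle calls}.$$
2) For $p=p_0$, it uses $O(d\log^{3/2}(d/\varepsilon))$ bits and $2^{O(\sqrt{L\log(dL)})}$ calls.
3) If $F$ is the subdifferential of a convex function, the same bounds hold for minimizing that function over $\Omega$ to within $\varepsilon W$.

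*Proof.* Suppose first that every application of Theorem 4.4 succeeds. Consider a stage that starts with a $(1,\Gamma)$-admissible procedure $f$ with target $z$. Define
$$A_j(x)=\tfrac13M_{j-1}\cdots M_0(x-c).$$

**Invariants.** We claim that each $\varphi_j$ that is constructed is admissible with radius $r_j$ and target $A_j(z)\in Q$, and that
$$\langle\varphi_j(x),x-A_j(k)\rangle\ge-r_j^2\quad\text{for all }k\in K,\ \|x\|\le(4d)^{-j-1}. \tag{15}$$

For $j=0$, we have $c\in2Q$ and $z\in Q$, so $A_0(z)\in Q$. By (2), $\|g_0\|\le\mu/4$ on $B(\mu)$. The definition of $K$ gives $\langle g_0(x),x-A_0(k)\rangle\ge-\mu^2/4$ on $B(1/4)$. Lemma 4.2 now proves the claim.

Assume the claim for $j$. Taking $k=c$ in (15) verifies the hypothesis of Theorem 4.4. Suppose all tests in step 3(b) pass. Then Lemma 4.6 shows that every sampled row has inner product at most 1 in absolute value with $A_j(z)$. The same is true of the standard basis rows. Hence $A_{j+1}(z)\in Q$.

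Theorem 4.4 gives $\|g_{j+1}\|\le r_{j+1}/4$ on $B(r_{j+1})$. Since $\|S_j\|\le2d$, inequality (15) passes to $g_{j+1}$ on $B((4d)^{-j-2})$, with right side $-r_{j+1}^2/16$ up to rounding. Inequalities (3) and (4) pass to $g_{j+1}$ by the change of variables. Lemma 4.2 completes the induction.

**Number of restarts.** Let $w\in D(c)$ and $w_j=A_j(c+w)$. Both $c+w$ and $c-w$ belong to $K$. For $\|X\|\le2\sqrt d\,t$, with $t=b_j^4r_j$, inequality (15) therefore gives
$$|\langle\varphi_j(X),w_j\rangle|\le\langle\varphi_j(X),X\rangle+r_j^2\lesssim t^2.$$
Also $\|w_j\|\le2\sqrt d\,\mu^{-30}$. By part 2) of Theorem 4.4, each tested vector satisfies $|\langle v,w\rangle|\lesssim1/b_j+\mu$. Thus $|\langle v,w\rangle|\le1/(32d)$, and Lemma 4.6 applies at every restart.

Up to accumulated rounding errors, each center is a convex combination of points $E(v)$. It therefore has a ball of radius $\mu/(16\sqrt d)$ around it in $K$. Rounding the center changes $D(c)$ by a negligible relative amount, so each restart at least doubles $\operatorname{vol}D(c)$. This volume starts above $(\mu/(4d))^d$ and never exceeds $4^d$. A stage thus has $O(d\log(1/\mu))$ restarts.

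**Progress.** Step 2 multiplies $\Gamma$ by $\mu/(120\sqrt d)$, and step 3(c) multiplies it by $b_j^2/32$. A completed stage multiplies it by
$$\frac{\mu}{120\sqrt d}\cdot32^{-30}\Big(\frac{r_{30}}{r_0}\Big)^2\ge\frac{\mu^{-1/2}}{120\sqrt d\cdot32^{30}}\ge\mu^{-1/3}.$$
Since $r_{30}\le1$, the next stage again starts with an admissible procedure of radius 1. At the end, $\Gamma\ge\Gamma_*$. By (5) and Theorem 4.1, the output has the required accuracy.

**Probability.** We have $\log(\Gamma_*/\Gamma_0)=O(L)$, and each stage adds 31 links. Hence $I=O(p)$ and $I\log(1/\mu)=O(L)$, as assumed in Section 4.1. Theorem 4.4 is applied $O(n+d\log(1/\mu))$ times. Each application fails with conditional probability at most $2\mu^{1/210}$. For large $C_1$, the total failure probability is below $0.01$.

**Memory.** Each link has a description of $O(d)$ words and needs $O(d)$ words of workspace while it is being evaluated. Constructing a new link needs $O(d)$ further words. The total is $O(pdL)$ bits.

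**Oracle calls.** By Lemma 2.2, Lemma 4.2 and part 1) of Theorem 4.4, one call to a link makes $n^{O(1)}$ calls to the preceding link. A call to any link therefore costs $n^{O(p)}$ oracle calls. The constructions and tests make $n^{O(1)}\mu^{-c_0}$ calls to links, where $c_0$ does not depend on $C_1,C_2,C_3$. Taking $C_2\ge c_0$ gives a total of $n^{O(p)}2^{L/p}$. This proves 1).

Substituting $p=p_0$ proves 2). For 3), run the algorithm with accuracy $\varepsilon^2/4$ and parameter $2p$, and apply Lemma 2.1. □

**Remark 4.8.**

1) Representing the answer already requires $\Omega(d\log(1/\varepsilon))$ bits in the worst case [17]. For fixed $p$ and $\varepsilon\le1/d$, the memory in Theorem 4.7 is thus optimal up to a constant factor.
2) Take $\varepsilon=2^{-\log^2d}$. Theorem 4.7 uses $d^{1+o(1)}$ bits and $\varepsilon^{-o(1)}$ calls. With that memory, the feasibility problem requires $\varepsilon^{-2+o(1)}$ calls [3].
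3) The bound is polynomial in $d$ for each fixed $p$. If instead $d$ is fixed and $\varepsilon\to0$, the bound $(C\log(1/\varepsilon))^d$ of [5] for convex minimization is eventually smaller.

## 5. APPLICATION TO COUPLED CONSTRAINTS

We return to the problem of [16]:
$$\min_{x_i\in\Omega_i\subset\mathbb R^{d_i}}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Ng_i(x_i)\le0,\quad\sum_{i=1}^Nh_i(x_i)=0. \tag{16}$$
Write $\theta_i=(g_i,h_i)$, with values in $\mathbb R^m$, and $\theta(x)=\sum_i\theta_i(x_i)$. Let $\Theta$ be the cone of multipliers whose inequality components are nonnegative. The constraint violation is $\operatorname{viol}(x)=\|\Pi_\Theta\theta(x)\|$, and $f^*$ is the optimal value.

**Assumption 5.1.**

1) Each $\Omega_i$ is compact and convex, $f_i$ and $g_i$ are convex and Lipschitz, and $h_i$ is affine. Agent $i$ knows $\Omega_i$ and has an oracle for values and subgradients of its own functions.
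2) The Lagrangian of (16) has a saddle point $(x^*,\lambda^*)$.
3) A known $\Lambda\ge2$ bounds $N$, $m$, all $d_i$, $\|\lambda^*\|$ and the Lipschitz constants. It also bounds $\|x_i\|$, $|f_i|$ and $\|\theta_i\|$ on $\Omega_i$.
4) The agents communicate along a given undirected rooted spanning tree of depth $\Delta$.

**Corollary 5.2.** Under Assumption 5.1, let $p\ge1$ be an integer and put $L'=\log(\Lambda/\varepsilon)$. With probability at least $0.9$, the agents can compute $x_i\in\Omega_i$ such that $|f(x)-f^*|\le\varepsilon$ and $\operatorname{viol}(x)\le\varepsilon$, at the following costs:

- Agent $i$ stores $O(p(d_i+m)L')$ bits.
- Agent $i$ makes $(md_iL')^{O(p)}(\Lambda/\varepsilon)^{1/p}$ oracle calls.
- There are $\Delta(mL')^{O(p)}(\Lambda/\varepsilon)^{1/p}$ communication rounds, with messages of $O(mL')$ bits.

*Proof.* Put $\eta=(\varepsilon/\Lambda)^C$ for a large absolute constant $C$, and let $\hat\Theta=\Theta\cap B(2\Lambda)$. Let $(x_\eta,\lambda_\eta)$ be the saddle point on $\prod_i\Omega_i\times\hat\Theta$ of
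$$\mathcal L_\eta(x,\lambda)=f(x)+\langle\lambda,\theta(x)\rangle+\tfrac\eta2\|x\|^2-\tfrac\eta2\|\lambda\|^2.$$
The saddle inequalities for $\mathcal L_\eta$ and for the original Lagrangian give
$$f(x_\eta)+2\Lambda\operatorname{viol}(x_\eta)\le f^*+\eta\Lambda^{O(1)},\qquad f(x_\eta)\ge f^*-\Lambda\operatorname{viol}(x_\eta).$$
It is therefore enough to approximate $x_\eta$ to within $(\varepsilon/\Lambda)^{O(1)}$.

Let $x(\lambda)$ minimize $\mathcal L_\eta(\cdot,\lambda)$. This minimization separates over the agents. By strong convexity, $x(\cdot)$ is $\Lambda^{O(1)}/\eta$-Lipschitz. The operator
$$F(\lambda)=\eta\lambda-\theta(x(\lambda))$$
is bounded by $\Lambda^{O(1)}$ and is $\eta$-strongly monotone on $\hat\Theta$, with solution $\lambda_\eta$. Testing the merit function at the midpoint of $\lambda$ and $\lambda_\eta$ gives $\mathcal V(\lambda)\ge\eta\|\lambda-\lambda_\eta\|^2/4$. So the root only needs to run Algorithm 1 on $F$, in dimension $m$, with accuracy $(\varepsilon/\Lambda)^{O(1)}$.

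To answer a query, the root broadcasts $\lambda$. Each agent approximates $x_i(\lambda)$ by part 3) of Theorem 4.7, and the values $\theta_i$ are summed up the tree. By strong convexity, local accuracy $(\varepsilon/\Lambda)^{O(1)}$ makes the answer admissible in the sense of Section 3. Each local computation is repeated $O(L')$ times, keeping the best objective value. Then all local computations succeed with probability at least $0.99$, and the root's run fails with probability at most $0.01$. One last broadcast and local computation produce the output.

All required accuracies are absolute powers of $\varepsilon/\Lambda$. Running both levels with parameter $C'p$, for a large absolute constant $C'$, gives the stated bounds. □

## 6. CONCLUSION

For bounded monotone variational inequalities, small memory does not force the $\varepsilon^{-2}$ complexity of dual averaging. If randomization and a polynomial factor in the dimension are allowed, any positive exponent of $1/\varepsilon$ can be achieved with memory of the same order. The result covers nonsmooth convex minimization and, under Assumption 5.1, multi-agent problems with coupled constraints.

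We have not shown that nearly linear memory permits a number of calls polynomial in both $d$ and $\log(1/\varepsilon)$. In our method, the obstacle is the sampling in Step 3 of the proof of Theorem 4.4. We also leave open whether a deterministic algorithm can attain the bounds of Theorem 4.7.
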